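\documentclass[a4paper,12pt]{article}
\usepackage[left=2.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\DeclareMathOperator{\Ai}{Ai}

\begin{document}

\title{Sequential $r$-fold Pearson chi-squared test and tails of the Bessel process: asymptotics uniform in the numbers of stages and outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain an asymptotic formula for the limiting significance level of the $r$-fold Pearson test with $N$ outcomes and arbitrary critical values. Its relative error is $O(N(N+x)^{-3/2})$, where $x$ is the largest critical value, and the constant depends only on a bound for the ratio of the last sample size to the first. We determine exactly when the formula reduces to an elementary product, and derive exact asymptotics for the probability that a Bessel process stays above a high curve.
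\end{abstract}

\section{Introduction}

Let independent trials have $N\ge2$ outcomes, with probabilities $p_1,\dots,p_N>0$ under the hypothesis $H_0$. Take nested samples of sizes $n_1<\dots<n_r$, let $\nu_{ij}$ be the frequency of outcome $j$ in sample $i$, and put $X(n_i):=\sum_{j}(\nu_{ij}-n_ip_j)^2/(n_ip_j)$. The sequential test of Zakharov, Sarmanov and Sevast'yanov \cite{ZSS} rejects $H_0$ when every $X(n_i)$ exceeds its critical value $x_i^*>0$. As in \cite{ZSS,Sav}, the sample sizes tend to infinity first, with $n_i/n_1\to t_i$ and $1=t_1<\dots<t_r$, and $\alpha$ denotes the limiting significance level. Put
\[
d:=N-1,\quad a:=\frac{d-1}2,\quad t_0:=0,\quad \Delta_i:=t_i-t_{i-1},\quad b_i:=\sqrt{t_ix_i^*},\quad x:=\max_i x_i^*.
\]
Let $R$ be the $d$-dimensional Bessel process and $W$ the one-dimensional Brownian motion, both started at $0$. Then (see \cite{ZS})
\begin{equation}\label{alpha}
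\alpha=\PP(R(t_1)\ge b_1,\dots,R(t_r)\ge b_r).
\end{equation}

The strongest asymptotic result on $\alpha$ known to us is due to Savelov \cite[Theorem 2]{Sav}. It concerns $r=2$ with fixed $N\ge3$, $c:=t_2^{-1/2}$ and $\rho:=\sqrt{x_2^*/x_1^*}\in(c,1/c)$. With $\beta:=1-c^2$, it states that, as $x_1^*\to\infty$,
\begin{equation}\label{old}
\alpha=\frac{(x_1^*)^{a-1}\left(\frac{\rho}{2c}\right)^{a}\beta^{3/2}\,e^{-x_1^*(\rho^2-2c\rho+1)/(2\beta)}}{\sqrt\pi\,\Gamma(d/2)(\rho-c)(1-c\rho)}\left(1+O\left(\frac{\ln x_1^*}{x_1^*}\right)\right).
\end{equation}
For $r>2$, estimates based on the Bonferroni inequalities are proposed there.

We find the asymptotics of $\alpha$ for all $r$, all $N$ and all critical values at once. When $r$ and $N$ are fixed, the leading term is within reach of the classical Laplace method (compare \cite{HH} for Gaussian vectors). The difficulty is uniformity. General high-dimensional versions of that method \cite{KK,Sp} restrict the dimension of the integral, or an effective dimension, in terms of the large parameter. Here the dimension $r$ is unrestricted, and all $r$ constraints may be active at the extremal point.

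We start with an estimate of the Infeld (modified Bessel) function $I_\nu$ that is uniform in the index. For $w>0$ let
\[
s=s(w):=\sqrt{a^2+w^2},\qquad \psi(w):=w-s+a\ln\frac{a+s}{w}.
\]

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ such that, for all integers $d\ge1$ and all $w>0$,
\[
I_{a-1/2}(w)=\frac{e^{w-\psi(w)}}{\sqrt{2\pi w}}\left(1+\frac as\right)^{1/2}e^{\theta(w)},\qquad |\theta(w)|\le \frac{C_0d}{s^2}.
\]
\end{theorem}

This auxiliary result is a variant of Debye's approximation, and we prove it by the Liouville--Green method (see \cite[Chapters 6 and 10]{Ol}).

For $y\in(0,\infty)^r$ put $y_0:=0$, and for $2\le i\le r$ put $w_i:=y_{i-1}y_i/\Delta_i$, $s_i:=s(w_i)$. Define
\begin{gather*}
V(y):=-a\ln(y_1y_r)+\sum_{i=2}^r\psi(w_i),\qquad J(y):=\sum_{i=1}^r\frac{(y_i-y_{i-1})^2}{2\Delta_i}+V(y),\\
k_d:=\frac{\sqrt{2\pi}\,2^{1-d/2}}{\Gamma(d/2)},\qquad A(y):=k_d\prod_{i=2}^r\left(1+\frac a{s_i}\right)^{1/2},\qquad \hat p(y):=\frac{A(y)e^{-J(y)}}{\prod_{i=1}^r\sqrt{2\pi\Delta_i}}.
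\end{gather*}
The Hessian of $J$ is tridiagonal. With the conventions $s_1=s_{r+1}=a$, $a^2/s_1=a^2/s_{r+1}=a$ and $1/\Delta_{r+1}=0$, we have
\begin{equation}\label{der}
\begin{gathered}
\partial_iJ=y_i\left(\frac1{\Delta_i}+\frac1{\Delta_{i+1}}\right)-\frac{s_i+s_{i+1}}{y_i},\\
\partial_i^2J=\frac1{\Delta_i}+\frac1{\Delta_{i+1}}+\frac1{y_i^2}\left(\frac{a^2}{s_i}+\frac{a^2}{s_{i+1}}\right),\qquad
\partial_{i-1}\partial_iJ=-\frac{w_i}{s_i\Delta_i}.
\end{gathered}
\end{equation}
Inequalities between vectors are understood coordinatewise. By Lemma \ref{L1} below, $J$ is strictly convex and has a unique minimum point $h$ on $\{y\ge b\}$. Let $\lambda:=\nabla J(h)$ and $H:=\nabla^2J(h)$. Our main result is the following.

\begin{theorem}\label{T2}
For every $T\ge1$ there are constants $C$ and $M_0$, depending only on $T$, with the following property. For all $r\ge1$, all $N\ge2$, all $1=t_1<\dots<t_r\le T$ and all critical values such that $M:=d+x\ge M_0$,
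\[
\alpha=\hat p(h)\,\mathcal I\cdot(1+\varepsilon),\qquad \mathcal I:=\int_{\xi\ge b-h}e^{-\lambda\cdot\xi-\frac12\xi^{\top}H\xi}\,d\xi,\qquad |\varepsilon|\le \frac{Cd}{M^{3/2}}.
\]
\end{theorem}

Thus the error tends to zero as soon as either $N$ or one critical value is large, however many stages there are and however close together they lie. For fixed $N$ it is $O(x^{-3/2})$.

\begin{remark}
The exponent $3/2$ cannot be increased. For $r=1$ and $x_1^*=d-1\to\infty$, Stirling's formula gives $\hat p(h)\mathcal I=\frac12+O(1/d)$, while the Edgeworth expansion gives $\alpha-\frac12\sim(6\sqrt{\pi d})^{-1}$. The dependence on $T$ cannot be removed either. For $d=1$ we have $\hat p(h)\mathcal I=2\PP(W(t_i)\ge b_i,\ i\le r)$, so $\varepsilon\to1$ if $r=2$, the critical values are fixed and $t_2\to\infty$.
\end{remark}

We now evaluate the Gaussian integral $\mathcal I$. The general counterpart of the condition $c<\rho<1/c$ is
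\begin{equation}\label{act}
\partial_iJ(b)>0,\qquad i=1,\dots,r.
\end{equation}
Under this condition $h=b$, so the quantities
\[
\alpha_0:=\frac{\hat p(b)}{\lambda_1\cdots\lambda_r},\qquad
\kappa:=\sum_{i=1}^r\frac{H_{ii}}{\lambda_i^2}+\sum_{i=2}^r\frac{H_{i-1,i}}{\lambda_{i-1}\lambda_i}
\]
are given in closed form by \eqref{der}. The first estimate needs no bound on $t_r$ and no large parameter.

\begin{proposition}\label{P1}
Assume \eqref{act} and let $\epsilon_0:=d\sum_{i=2}^rs_i^{-2}$, evaluated at $y=b$. Then, with an absolute constant $C_1$,
\[
\alpha_0\,e^{-C_1(\kappa+\epsilon_0)}\le\alpha\le\alpha_0\,e^{C_1\epsilon_0}.
\]
\end{proposition}

\begin{theorem}\label{T3}
Assume \eqref{act}, $t_r\le T$ and $M\ge M_0$. Then
\[
\alpha=\alpha_0\left(1-\kappa+O(\kappa^2+dM^{-3/2})\right),
\]
with a constant depending only on $T$. If $T$ is fixed, $M\to\infty$, and the other parameters vary arbitrarily subject to \eqref{act}, then $\alpha\sim\alpha_0$ if and only if $\kappa\to0$.
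\end{theorem}

\begin{corollary}\label{C1}
In the setting of \eqref{old}, and also for $N=2$, the last factor in \eqref{old} equals $1+\beta D/x_1^*+O((x_1^*)^{-3/2})$, where
\[
D=\frac{a}{1-c\rho}+\frac{a}{\rho(\rho-c)}-\frac{a(a-1)}{2c\rho}-\frac1{(1-c\rho)^2}-\frac1{(\rho-c)^2}+\frac{c}{(1-c\rho)(\rho-c)}.
\]
\end{corollary}

\begin{corollary}\label{C2}
Fix $T>1$. Let $t_i=T^{(i-1)/(r-1)}$ and $x_1^*=\dots=x_r^*=x$. Let $r\ge2$, $d$ and $x$ vary so that $z:=(x-2a)/\sqrt x\to\infty$. Then \eqref{act} holds eventually, and $\alpha\sim\alpha_0$ if and only if $r=o(\sqrt z)$. For fixed $N$ this means $r=o(x^{1/4})$.
\end{corollary}

Since our estimates do not depend on $r$, they extend to infinite sets of times. For $d=o(\sqrt x)$ the dimension then enters through a single explicit factor.

\begin{theorem}\label{T4}
Let $b$ be any positive bounded function on a nonempty set $S\subset[1,T]$. Put $x:=\sup_Sb(t)^2/t$ and $U:=\sup_Sb(t)\cdot\sup_S(b(t)/t)$. If $x\ge x_0(T)$ and $d\le\sqrt x$, then
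\[
\PP(R\ge b\text{ on }S)=k_d\,U^a\,\PP(W\ge b\text{ on }S)\,e^{O(d/\sqrt x)},
\]
with a constant depending only on $T$.
\end{theorem}

Combining this with the classical evaluation of a Gaussian tail (see \cite{HH}, and \cite{BMHH} for the role of the concave majorant) gives a formula for every configuration of critical values.

\begin{corollary}\label{C3}
Fix $d$, $r$, the $t_i$ and numbers $f_i>0$, and let $b_i=uf_i$, $u\to\infty$. Let $g$ be the least concave nondecreasing function on $[0,\infty)$ with $g(0)=0$ and $g(t_i)\ge f_i$. Denote its corners by $\tau_1<\dots<\tau_l$ and its slope on $(\tau_{j-1},\tau_j)$ by $v_j$, with $\tau_0:=0$, $v_{l+1}:=0$. Then
\[
\alpha\sim k_d\,\bigl(u^2v_1g(\tau_l)\bigr)^a\,\Pi\,\prod_{j=1}^l\frac{e^{-u^2v_j^2(\tau_j-\tau_{j-1})/2}}{u(v_j-v_{j+1})\sqrt{2\pi(\tau_j-\tau_{j-1})}},
\]
where $\Pi:=\PP(W(t_i)\ge0\text{ whenever }g(t_i)=f_i\mid W(\tau_1)=\dots=W(\tau_l)=0)$.
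\end{corollary}

The last theorem treats the opposite extreme, in which the statistic is monitored continuously. Let $-\omega=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{T5}
Fix $T>1$, $\sigma\ge0$ and a positive function $f\in C^3[1,T]$ such that
\[
f(1)-f'(1)>\frac{\sigma}{f(1)},\qquad f'(T)>\frac\sigma{f(T)},\qquad -f''>\frac{\sigma^2}{f^3}\ \text{ on }[1,T].
\]
Let $b=uf$, where $u\to\infty$ and $a/u^2\to\sigma$. Put
\[
\lambda_-:=b(1)-b'(1)-\frac a{b(1)},\qquad \lambda_+:=b'(T)-\frac a{b(T)},\qquad q:=-b''-\frac{a^2}{b^3}.
\]
Then
\begin{multline*}
\PP(R\ge b\text{ on }[1,T])\sim\frac{2^{2-d/2}\,(b(1)b(T))^a\sqrt{q(1)q(T)}}{\Gamma(d/2)\,\lambda_-^2\lambda_+^2}\\
\times\exp\left\{-\frac{b(1)^2}2-\frac12\int_1^T\left(b'^2+\frac{a(a-1)}{b^2}+\omega(2q)^{2/3}\right)dt\right\}.
\end{multline*}
\end{theorem}

A constant critical value $x=u^2$ corresponds to $f(t)=\sqrt t$, and the hypotheses then say that $\lim d/x<1$.

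\begin{remark}
For one-dimensional Brownian motion the Airy correction goes back to Groeneboom \cite{Gr} and Ferrari and Spohn \cite{FS}; see \cite{OV} for random walks. The one-dimensional step in our proof of Theorem \ref{T5} follows Maillard and Zeitouni \cite[Appendix A]{MZ}. Sharp estimates for a different Bessel barrier problem, in which a bridge of fixed dimension stays below a line, are obtained in \cite{CP}.
\end{remark}

\section{Proof of Theorem \ref{T1}}

If $a=0$, then $I_{-1/2}(w)=\sqrt{2/(\pi w)}\cosh w$, so $0\le\theta=\ln(1+e^{-2w})\le w^{-2}$.

Let $a\ge\frac12$. Put $Y:=\sqrt{2\pi w}\,I_{a-1/2}(w)$ and $Z:=(1+a/s)^{1/2}e^{w-\psi}$, so that $\theta=\ln(Y/Z)$. Bessel's equation reads $Y''/Y=1+a(a-1)/w^2$. Since $\psi'=1-s/w$, differentiation gives
\[
\frac{Z'}Z=\frac sw-\eta,\qquad \eta:=\frac{aw}{2s^2(s+a)},\qquad \frac{Z''}Z=1+\frac{a(a-1)}{w^2}+\eta^2-\eta'.
\]
Consequently,
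\[
(YZ\theta')'=Y''Z-YZ''=YZ(\eta'-\eta^2),\qquad |\eta'-\eta^2|=\frac{a\,|5a-4s|}{4s^4}\le\frac a{s^3}.
\]
The functions $Y/w^a$ and $Z/w^a$ are smooth and positive near $0$, so $YZ\theta'\to0$ as $w\to0$.

The function $Y$ increases. Also $w\eta=a(s-a)/(2s^2)\le\frac18\le\frac s4$, whence $Z'/Z\ge\frac34$. For $v\le w$ we have $s(w)\le s(v)+w-v\le s(v)(1+2(w-v))$. Therefore
\[
|\theta'(w)|\le\int_0^we^{-\frac34(w-v)}\frac{a\,dv}{s(v)^3}\le\frac{a}{s(w)^3}\int_0^\infty e^{-3t/4}(1+2t)^3dt.
\]
Finally, $\theta(\infty)=0$ and $\int_w^\infty s(v)^{-3}dv=\frac1{s(s+w)}\le s^{-2}$, which gives the stated bound. \qed

\section{Proof of Theorem \ref{T2}}

In Sections 3--5 the letter $C$ denotes positive constants that depend only on $T$ and may change from line to line. We write $\|\xi\|:=\max_i|\xi_i|$, denote the derivative along $\xi$ by $\partial_\xi$, and put
\[
m:=\tfrac14\sqrt{M/T}.
\]
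We take $M_0\ge16T$, so that $m\ge1$.

Let $\gamma$ and $p$ be the densities of $(W(t_i))_{i\le r}$ and $(R(t_i))_{i\le r}$. The transition density of $R$ from $y$ to $z$ in time $\Delta$ is $\frac z\Delta(z/y)^{a-1/2}e^{-(y^2+z^2)/(2\Delta)}I_{a-1/2}(yz/\Delta)$ (see \cite[Chapter XI]{RY}). Multiplying these densities by that of $R(1)$ and using Theorem \ref{T1}, we get
\begin{equation}\label{dens}
\begin{gathered}
p(y)=k_d(y_1y_r)^a\,\gamma(y)\prod_{i=2}^r\sqrt{2\pi w_i}\,e^{-w_i}I_{a-1/2}(w_i)=\hat p(y)e^{\Theta(y)},\\
|\Theta(y)|\le C_0d\sum_{i=2}^rs_i^{-2}.
\end{gathered}
\end{equation}

A nonnegative function $F$ on a product of intervals is called MTP$_2$ if $F(y\vee z)F(y\wedge z)\ge F(y)F(z)$. This holds when $F>0$ and $\partial_i\partial_j\ln F\ge0$ for $i\ne j$. It is preserved under multiplication by a nonnegative function of one coordinate. We use the FKG inequality in the following form \cite{KR}: \emph{under an MTP$_2$ probability density, any two bounded coordinatewise nondecreasing functions have nonnegative covariance.}

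The density $\gamma$ is MTP$_2$, and so is $p$. Indeed, $p$ is a product of functions of one coordinate and of the factors $I_{a-1/2}(w_i)$. The function $v\mapsto\ln I_{a-1/2}(e^v)$ is convex, being the logarithm of a sum of exponentials with positive coefficients, so the mixed derivatives of $\ln p$ are nonnegative.

\begin{lemma}\label{L1}
{\rm(a)} The function $V$ is convex and nonincreasing in each variable, and $0\le\psi(w)\le a^2/(2w)$. The point $h$ exists and is unique, $\lambda\ge0$, and $\lambda_i(h_i-b_i)=0$ for all $i$.

Under the assumptions of Theorem \ref{T2} we also have:

{\rm(b)} $h_i\ge2m$ for all $i$.

{\rm(c)} If $\min_iy_i\ge m$, then $\sum_{i\ge2}w_i^{-1}\le C/M$ and, for $j=2,3$,
\[
|\partial_\xi^jV(y)|\le\frac{Cd\|\xi\|^j}{M^{j/2}},\quad 0\le\ln\frac{A(y)}{k_d}\le\frac{Cd}M,\quad |\partial_\xi\ln A(y)|\le\frac{Cd\|\xi\|}{M^{3/2}},\quad|\Theta(y)|\le\frac{Cd}{M^2}.
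\]
\end{lemma}

\begin{proof}
(a) Let $\Psi(v):=\psi(e^v)$, $w=e^v$ and $\tau:=w/s\in(0,1]$. Then
\begin{equation}\label{Psi}
\Psi'=-(s-w),\qquad\Psi''=(s-w)\tau,\qquad\Psi'''=(s-w)\tau(1-\tau-\tau^2).
\end{equation}
All three are at most $s-w\le a^2/(2w)$ in absolute value. Together with $\psi(\infty)=0$, this gives the bounds on $\psi$. Since $\Psi$ is convex and nonincreasing, and $\ln w_i$ is concave and nondecreasing in $y$, the claims about $V$ follow. So $J$ is strictly convex and tends to infinity as $\|y\|\to\infty$. The assertions about $\lambda$ are the Kuhn--Tucker conditions.

(b) Let $v_i:=(h_i-h_{i-1})/\Delta_i$ and $v_{r+1}:=0$. Then $v_i-v_{i+1}=\lambda_i-\partial_iV(h)\ge0$. Hence the polygonal line through the points $(t_i,h_i)$, $0\le i\le r$, is concave and nondecreasing, and
\begin{equation}\label{conc}
h_i\ge h_1\ge\max_j h_j/t_j\ge\max_j b_j/t_j\ge\sqrt{x/T}.
\end{equation}
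Moreover, $h_1=v_1\ge-\partial_1V(h)\ge a/h_1$. Thus $h_i^2\ge\max(a,x/T)\ge(M-1)/(3T)\ge4m^2$.

(c) We have $w_i^{-1}\le\Delta_i/m^2$, which gives the first bound. The bounds on $\ln(A/k_d)$ and $\Theta$ follow because $s_i\ge w_i$. Further, $\sum_{i\ge2}(s_i-w_i)\le Ca^2/M\le Cd$. For $1\le j\le3$, both $|\partial_\xi^j\ln w_i|$ and $|\partial_\xi^j\ln(y_1y_r)|$ are at most $4(\|\xi\|/m)^j$. The two remaining bounds now follow from the chain rule, \eqref{Psi} and
\begin{equation}\label{amp}
0\le-\frac{\partial\ln(1+a/s)}{\partial\ln w}=\frac{a(s-a)}{s^2}\le\frac as.
\end{equation}
\end{proof}

\begin{lemma}\label{L2}
$\PP(\min_iR(t_i)<m\mid R(t_i)\ge b_i\text{ for all }i)\le Ce^{-M/C}$.
\end{lemma}

\begin{proof}
Choose $j$ with $x_j^*=x$ and put $\chi:=R(t_j)^2/t_j$, a chi-squared variable with $d$ degrees of freedom. Apply the FKG inequality to $p$ conditioned on $y_j\ge b_j$. It shows that the probability in question is at most $\PP(\min_iR(t_i)<m\mid\chi\ge x)$.

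If $x\ge M/4$, then $\PP(\chi<M/4\mid\chi\ge x)=0$. Otherwise $d>3M/4$, and this conditional probability is at most $\PP(\chi<d/3)\le e^{-M/C}$ by Chernoff's bound.

Now write $R=|B|$ with a $d$-dimensional Brownian motion $B$, and condition on $B(t_j)=z$, where $|z|^2\ge t_jM/4$. Projecting $B$ on the direction of $z$ gives
\[
R(t)\ge\min(t/t_j,1)|z|+\zeta(t),
\]
where the process $\zeta$ has the law of $W(t)-\min(t/t_j,1)W(t_j)$. For $t\ge1$ the first term is at least $|z|/t_j\ge2m$. So the conditional probability that $\min_iR(t_i)<m$ is at most $\PP(2\max_{[0,T]}|W|>m)\le Ce^{-M/C}$.
\end{proof}

The next lemma is the source of uniformity in $r$. It says that any number of weights, each with its maximum at $0$, cannot move a Brownian path far from $0$.

\begin{lemma}\label{L3}
Let $\Omega\supset[-1,\infty)^r$ be a product of intervals. Let $G$ be a continuous function on $\Omega$ such that $\gamma e^{-G}$ is MTP$_2$, $G\ge-K$ on $\Omega$, and $G\le K$ on $[-1,1]^r$. Let $F(\xi)=\prod_iF_i(\xi_i)$, where each $F_i\ge0$ is nondecreasing on $(-\infty,0]$, and positive and nonincreasing on $[0,\infty)$. Then the probability measure $\mu$ on $\Omega$ with density proportional to $\gamma e^{-G}F$ satisfies
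\[
\mu(\|\xi\|>z)\le Ce^{2K}e^{-z^2/(2T)},\qquad z\ge0.
\]
\end{lemma}

\begin{proof}
We may assume that $F_i>0$ everywhere: replace $F_i$ by $F_i+\delta$ and let $\delta\downarrow0$. Let $\nu$ be the probability measure on $[0,\infty)^r$ with density proportional to $\gamma e^{-G}$.

The events $\{\max_i\xi_i>z\}$ and $\{\xi\ge0\}$ are increasing, and $F$ is nonincreasing on $[0,\infty)^r$. Applying the FKG inequality first to $\mu$ and then to $\nu$, we obtain
\begin{align*}
\mu(\max_i\xi_i>z)&\le\mu(\max_i\xi_i>z\mid\xi\ge0)\le\nu(\max_i\xi_i>z)\\
&\le\frac{e^{2K}\,\PP(\max_{[0,T]}W>z)}{\PP(0\le W\le1\text{ on }[1,T])}\le Ce^{2K}e^{-z^2/(2T)}.
\end{align*}
The event $\{\min_i\xi_i<-z\}$ is treated in the same way, by conditioning on $\{\xi\le0\}$. On that set $F$ is nondecreasing, and its intersection with $\Omega$ contains $[-1,0]^r$.
\end{proof}

We can now prove the theorem. Let
\[
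\Omega:=\{\xi:\min_i(h_i+\xi_i)\ge m\},\qquad F_i(\xi_i):=e^{-\lambda_i\xi_i}\mathbf 1\{\xi_i\ge b_i-h_i\}.
\]
By Lemma \ref{L1}(b), $\Omega\supset[-m,\infty)^r$. For each $i$ either $\lambda_i=0$ or $h_i=b_i$, so the $F_i$ satisfy the assumptions of Lemma \ref{L3}. Put
\[
G_0(\xi):=\tfrac12\partial_\xi^2V(h),\qquad G_1(\xi):=V(h+\xi)-V(h)-\partial_\xi V(h)-\ln\frac{A(h+\xi)}{A(h)}-\Theta(h+\xi).
\]
Expanding the quadratic part of $J$ about $h$ gives the identities
\begin{equation}\label{ident}
p(h+\xi)\mathbf 1\{h+\xi\ge b\}=\frac{\hat p(h)}{\gamma(0)}\,\gamma(\xi)e^{-G_1(\xi)}F(\xi),\qquad
\mathcal I=\frac1{\gamma(0)}\int_{\mathbb R^r}\gamma e^{-G_0}F\,d\xi.
\end{equation}
Since $\Omega$ is convex, Taylor's formula and Lemma \ref{L1} give, for $\xi\in\Omega$,
\begin{equation}\label{rem}
0\le G_0\le C\|\xi\|^2,\qquad G_1\ge-C,\qquad|G_1-G_0|\le CdM^{-3/2}(1+\|\xi\|^3).
\end{equation}
The function $\gamma e^{-G_0}$ is proportional to $e^{-\xi^\top H\xi/2}$ and is MTP$_2$ by \eqref{der}. The function $\gamma e^{-G_1}$ is proportional to $p(h+\xi)e^{\lambda\cdot\xi}$ and is MTP$_2$ as well.

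For $k=0,1$ let $Z_k:=\int_\Omega\gamma e^{-G_k}F\,d\xi$, and let $\mu_k$ be the corresponding probability measure on $\Omega$. Lemma \ref{L3} applies to both measures with $K=C$, so $\int\|\xi\|^3d\mu_k\le C$. Jensen's inequality, applied to $Z_1/Z_0$ and to $Z_0/Z_1$, yields
\[
\int(G_0-G_1)\,d\mu_0\le\ln\frac{Z_1}{Z_0}\le\int(G_0-G_1)\,d\mu_1.
\]
By \eqref{rem}, therefore, $|\ln(Z_1/Z_0)|\le CdM^{-3/2}$.

It remains to account for the complement of $\Omega$. For $M_0$ large, Lemma \ref{L2} and \eqref{ident} give $\alpha=\hat p(h)Z_1\gamma(0)^{-1}(1+O(e^{-M/C}))$. Lemma \ref{L3}, applied on $\mathbb R^r$ with $G=G_0$ and $z=m$, gives $\mathcal I=Z_0\gamma(0)^{-1}(1+O(e^{-M/C}))$. Both errors are $O(dM^{-3/2})$, and the theorem follows. \qed

\section{Proof of Proposition \ref{P1} and Theorem \ref{T3}}

Assume \eqref{act}. Let $\xi_1,\dots,\xi_r$ be independent exponential variables with rates $\lambda_1,\dots,\lambda_r$. Put $Q:=\frac12\xi^\top H\xi$ and $\kappa_0:=\sum_iH_{ii}/\lambda_i^2$. Then
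\[
\kappa=\EE Q=\tfrac12\kappa_0+\tfrac12(\EE\xi)^\top H\,\EE\xi.
\]
The matrix $H$ is positive definite with nonpositive off-diagonal entries, so $0\le Q\le\frac12\sum_iH_{ii}\xi_i^2$. Using $\EE\xi_i^4=24\lambda_i^{-4}$ and Minkowski's inequality, we get
\begin{equation}\label{kap}
\kappa_0/2\le\kappa\le\kappa_0,\qquad\EE Q^2\le6\kappa_0^2\le24\kappa^2.
\end{equation}

We begin with Proposition \ref{P1}. Let $\Lambda:=J(b+\xi)-J(b)-\lambda\cdot\xi\ge0$. By \eqref{alpha} and \eqref{dens},
\[
\frac\alpha{\alpha_0}=\EE\exp\left(-\Lambda-\ln\frac{A(b)}{A(b+\xi)}+\Theta(b+\xi)\right).
\]
Each $s_i$ is nondecreasing in $y$. Hence $A(b+\xi)\le A(b)$ and $|\Theta(b+\xi)|\le C_0\epsilon_0$, which proves the upper bound.

By \eqref{der}, $\partial_i^2J(y)\le H_{ii}$ for $y\ge b$, and the mixed derivatives of $J$ are nonpositive. So $\Lambda\le\frac12\sum_iH_{ii}\xi_i^2$ and $\EE\Lambda\le\kappa_0$. By \eqref{amp}, with $s_i$ evaluated at $b$,
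\[
\EE\ln\frac{A(b)}{A(b+\xi)}\le\frac12\sum_{i=2}^r\frac a{s_i}\left(\frac1{b_{i-1}\lambda_{i-1}}+\frac1{b_i\lambda_i}\right)\le\frac12\sum_{i=2}^r\frac a{s_i^2}+\frac12\sum_{i=1}^r\frac a{b_i^2\lambda_i^2}.
\]
Condition \eqref{act} implies $2a/b_i^2\le\Delta_i^{-1}+\Delta_{i+1}^{-1}\le H_{ii}$, so the right side is at most $\epsilon_0+\kappa_0$. Jensen's inequality and \eqref{kap} give the lower bound.

We turn to Theorem \ref{T3}. Here $\mathcal I=\EE e^{-Q}/(\lambda_1\cdots\lambda_r)$, so Theorem \ref{T2} reads
\[
\alpha=\alpha_0\,\EE e^{-Q}\,(1+O(dM^{-3/2})).
\]
By \eqref{kap}, $1-\kappa\le\EE e^{-Q}\le1-\kappa+12\kappa^2$. This proves the expansion and the sufficiency of $\kappa\to0$. The Paley--Zygmund inequality and \eqref{kap} give $\PP(Q\ge\kappa/2)\ge\frac1{96}$. Hence $\EE e^{-Q}\le1-\frac1{96}(1-e^{-\kappa/2})$, which proves necessity. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}.} Write $u:=\sqrt{x_1^*}$. Then $b_1=u$, $b_2=\rho u/c$, $\Delta_2=\beta/c^2$ and $w_2=c\rho u^2/\beta$. For fixed $a$ we have $(1+a/s)^{1/2}e^{-\psi}=1-\frac{a(a-1)}{2w}+O(w^{-2})$. Together with \eqref{der}, this gives
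\begin{gather*}
\hat p(b)=\frac{k_dc}{2\pi\sqrt\beta}\left(\frac{\rho u^2}c\right)^ae^{-u^2(\rho^2-2c\rho+1)/(2\beta)}\left(1-\frac{a(a-1)\beta}{2c\rho u^2}+O(u^{-4})\right),\\
\partial_1J(b)=\frac{u(1-c\rho)}\beta-\frac au+O(u^{-3}),\qquad\partial_2J(b)=\frac{uc(\rho-c)}\beta-\frac{ac}{\rho u}+O(u^{-3}).
\end{gather*}
In particular, \eqref{act} holds for large $u$. Up to $O(u^{-2})$ we have $H_{11}=1/\beta$ and $H_{22}=-H_{12}=c^2/\beta$. Thus
\[
\kappa=\frac\beta{u^2}\left(\frac1{(1-c\rho)^2}+\frac1{(\rho-c)^2}-\frac c{(1-c\rho)(\rho-c)}\right)+O(u^{-4}).
\]
Substitution into Theorem \ref{T3} gives the result. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C2}.} Here $\asymp$ means equality up to factors depending only on $T$. Let $c^2:=T^{-1/(r-1)}$ and $\beta:=1-c^2\asymp1/r$. At $y=b$ all the $w_i$ equal $cx/\beta$. Put $s:=s(cx/\beta)$ and
\[
\ell:=\frac{x(1+c^2)}\beta-2s=\frac{x^2-4a^2}{x(1+c^2)/\beta+2s}.
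\]
If $x>2a$, then $\ell>0$. The last denominator then lies between $x/\beta$ and $4x/\beta$, so $\ell\asymp(x-2a)/r$.

By \eqref{der}, $b_i\,\partial_iJ(b)$ equals $\ell$ for $1<i<r$, and equals $(\ell+x-2a)/2$ for $i=1,r$. Hence \eqref{act} holds, $\lambda_1\asymp\lambda_r\asymp z$, and $\lambda_i\asymp z/r$ for the other $i$. Since $H_{ii}\asymp r$, \eqref{kap} gives $\kappa\asymp r^4/z^2$. As $M\ge z^2\to\infty$, Theorem \ref{T3} applies. \qed

\section{Proof of Theorem \ref{T4}}

First let $S=\{t_1<\dots<t_r\}$, and assume only that $\delta:=d/\sqrt x\le2$. Brownian scaling preserves $x$, $U$ and both probabilities, so we may take $t_1=1$. For large $x$ we have $x\le M\le4x$.

Let $g$ minimize $\sum_i(y_i-y_{i-1})^2/(2\Delta_i)$ over $y\ge b$, and let $\lambda^0$ be the gradient at $g$. The proof of Lemma \ref{L1}(b), with $V=0$, shows that the polygonal line of $g$ is concave and nondecreasing. Extend it by a constant beyond $t_r$. Its slope drops by $\lambda_i^0$ at $t_i$, so $g_i=b_i$ at every corner. Considering the first and the last corner, we find
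\[
g_1=\max_ib_i/t_i,\qquad g_r=\max_ib_i,\qquad g_1g_r=U.
\]
As in \eqref{conc}, $g_i\ge\sqrt{x/T}\ge2m$.

Let $\mu$ be the law of $(W(t_i)-g_i)_{i\le r}$ given that $W\ge b$ on $S$. Its density is proportional to $\gamma(\xi)\prod_ie^{-\lambda_i^0\xi_i}\mathbf 1\{\xi_i\ge b_i-g_i\}$, so Lemma \ref{L3} applies with $G=0$. In particular, the set $\Omega:=\{\min_i(g_i+\xi_i)\ge m\}$ has measure $\mu(\Omega)=1-O(e^{-x/C})$.

On $\Omega$, formula \eqref{dens} and Lemma \ref{L1}(a),(c) give
\[
\frac{p(g+\xi)}{\gamma(g+\xi)}=k_dU^ae^{\varrho(\xi)},\qquad|\varrho(\xi)|\le\frac{2a\|\xi\|}m+\frac{Cd^2}x\le C\delta(1+\|\xi\|).
\]
Hence, by Lemma \ref{L2},
\[
\PP(R\ge b\text{ on }S)=k_dU^a\,\PP(W\ge b\text{ on }S)\int_\Omega e^{\varrho}\,d\mu\cdot(1+O(e^{-x/C})).
\]
The Gaussian tail in Lemma \ref{L3} and the inequality $e^\varrho\le1+|\varrho|e^{|\varrho|}$ bound the integral above by $1+C\delta$. Jensen's inequality bounds it below by $\mu(\Omega)e^{-C\delta}$. This settles the case of finite $S$.

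For general $S$, choose increasing finite sets $S_k$ such that the points $(t,b(t))$, $t\in\bigcup_kS_k$, are dense in the graph of $b$. The quantities $x$ and $U$ for $S_k$ converge to those for $S$. Both probabilities converge too, because the paths are continuous. The finite case applies for all large $k$, with constants independent of $k$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C3}.} Here $U=u^2v_1g(\tau_l)$. By the Cameron--Martin formula, $\PP(W(t_i)\ge uf_i,\ i\le r)$ equals
\[
e^{-\frac{u^2}2\sum_jv_j^2(\tau_j-\tau_{j-1})}\,\EE\left[e^{-u\sum_j(v_j-v_{j+1})W(\tau_j)};\ W(t_i)\ge u(f_i-g(t_i)),\ i\le r\right].
\]
Every $\tau_j$ is one of the points $t_i$ with $g(t_i)=f_i$. Condition on $W(\tau_j)=z_j/u$, where $z_j\ge0$. As $u\to\infty$, the conditional probability of the displayed event tends to $\Pi$. The joint density of the $W(\tau_j)$ at this point is bounded and tends to $\prod_j(2\pi(\tau_j-\tau_{j-1}))^{-1/2}$. Integrate over $z$ by dominated convergence and apply Theorem \ref{T4}. \qed

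\section{Proof of Theorem \ref{T5}}

In this section the constants may also depend on $f$ and $\sigma$. For large $u$, the numbers $\lambda_\pm$ and the values of $q$ lie in $[u/C,Cu]$, and $|q'|\le Cu$. We write $W\ge0$ for the event that $W$ is nonnegative on $[1,T]$, and put
\[
L:=\lambda_-W(1)+\int_1^TqW\,dt+\lambda_+W(T),\qquad Z:=\int_0^\infty\EE\left[e^{-L};\,W\ge0\mid W(1)=y\right]dy.
\]
The proof of the next lemma is a discrete-time version of the argument in \cite[Appendix A]{MZ}.

\begin{lemma}\label{L4}
As $u\to\infty$,
\[
Z\sim\frac{2\sqrt{q(1)q(T)}}{\lambda_-^2\lambda_+^2}\exp\left(-\frac\omega2\int_1^T(2q)^{2/3}dt\right).
\]
\end{lemma}

\begin{proof}
For a constant $q>0$, let $\mathcal H_q:=-\frac12\partial_y^2+qy$ on $L^2(0,\infty)$, with the Dirichlet condition at $0$. This operator has an orthonormal eigenbasis with simple eigenvalues $\frac12\omega_k(2q)^{2/3}$, where $-\omega_k$ are the zeros of $\Ai$. Its normalized ground state is
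\[
\varphi_q(y)=(2q)^{1/6}\Ai\bigl((2q)^{1/3}y-\omega\bigr)/\Ai'(-\omega)
\]
(see \cite[Appendix A]{MZ}). It follows that $\|\varphi_q-\varphi_{\tilde q}\|_2\le C|\ln(q/\tilde q)|$. Since $\varphi_q'(0)=\sqrt{2q}$, the function $e_\lambda(y):=e^{-\lambda y}$ satisfies $\langle e_\lambda,\varphi_q\rangle\sim\sqrt{2q}/\lambda^2$ as $\lambda q^{-1/3}\to\infty$.

Divide $[1,T]$ into two end intervals of length $u^{-1/2}$ and $n:=\lceil u\rceil$ equal intervals between them. Denote the lengths by $\ell_0,\dots,\ell_{n+1}$. Replacing $q$ on every interval by its maximum gives a lower bound for $Z$, and replacing it by its minimum gives an upper bound. Either replacement changes $\int q^{2/3}dt$ by $O(u^{2/3}\sum_j\ell_j^2)=o(1)$, and changes $q(1)$ and $q(T)$ by factors $1+o(1)$. So it suffices to treat these two step functions.

Let $q_j$ be the values of such a step function. Write $\varphi_j:=\varphi_{q_j}$ and
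\[
K_j:=\exp\left(-\ell_j\left(\mathcal H_{q_j}-\tfrac\omega2(2q_j)^{2/3}\right)\right).
\]
The self-adjoint operator $K_j$ fixes $\varphi_j$ and has norm at most $e^{-\ell_ju^{2/3}/C}$ on its orthogonal complement. By the Feynman--Kac formula,
\[
Z\exp\left(\frac\omega2\int_1^T(2q)^{2/3}dt\right)=\langle K_n\cdots K_1K_0e_{\lambda_-},\,K_{n+1}e_{\lambda_+}\rangle.
\]
On the end intervals the contraction factor is at most $e^{-u^{1/6}/C}$. Also $\|\varphi_0-\varphi_1\|_2$ and $\|\varphi_{n+1}-\varphi_n\|_2$ tend to $0$. Therefore, in $L^2$,
\[
K_0e_{\lambda_-}=\frac{\sqrt{2q(1)}}{\lambda_-^2}(\varphi_1+o(1)),\qquad K_{n+1}e_{\lambda_+}=\frac{\sqrt{2q(T)}}{\lambda_+^2}(\varphi_n+o(1)).
\]

Write $K_j\cdots K_1\varphi_1=g_j\varphi_j+\Phi_j$ with $\Phi_j\perp\varphi_j$. Then $g_1=1$, $\Phi_1=0$ and $|g_j|\le1$. It remains to show that $g_n\to1$. For $2\le j\le n$ we have $\|\varphi_j-\varphi_{j-1}\|_2\le C/n$, so
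\[
\|\Phi_j\|_2\le e^{-u^{2/3}/(Cn)}\left(\|\Phi_{j-1}\|_2+C/n\right).
\]
Summing the geometric series gives $\|\Phi_j\|_2\le Cu^{-2/3}$. Since $g_j=\langle g_{j-1}\varphi_{j-1}+\Phi_{j-1},\varphi_j\rangle$, we have
\[
|g_j-g_{j-1}|\le\tfrac12\|\varphi_j-\varphi_{j-1}\|_2^2+\|\Phi_{j-1}\|_2\|\varphi_j-\varphi_{j-1}\|_2.
\]
Summation over $j$ yields $|g_n-1|\le C(n^{-1}+u^{-2/3})\to0$.
\end{proof}

To prove the theorem, fix a large $u$. Apply Theorem \ref{T2} to the uniform grid on $[1,T]$ with step $\Delta=2^{-k}(T-1)$ and $b_i=b(t_i)$, and let $k\to\infty$. Then $w_i\to\infty$ uniformly in $i$, and each of $\psi$, $-\Psi'$, $\Psi''$ at $w_i$ equals $\frac{a^2}{2w_i}(1+o(1))$ by \eqref{Psi}. Hence
\[
\partial_1J(b)\to\lambda_-,\qquad\partial_rJ(b)\to\lambda_+,\qquad\max_{1<i<r}\left|\Delta^{-1}\partial_iJ(b)-q(t_i)\right|\to0.
\]
In particular, \eqref{act} holds and $h=b$ for large $k$. In the same way,
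\[
A(b)e^{-J(b)}\to\mathcal A:=k_d(b(1)b(T))^a\exp\left\{-\frac{b(1)^2}2-\frac12\int_1^T\left(b'^2+\frac{a(a-1)}{b^2}\right)dt\right\},
\]
and $G_0(W(t_1),\dots,W(t_r))$ converges almost surely to
\[
G_\infty:=\frac{aW(1)^2}{2b(1)^2}+\frac{aW(T)^2}{2b(T)^2}+\frac{3a^2}2\int_1^T\frac{W^2}{b^4}\,dt.
\]
By \eqref{ident}, $\hat p(b)\mathcal I=A(b)e^{-J(b)}\int\gamma e^{-G_0}F\,d\xi$, where $0\le e^{-G_0}F\le1$. The error in Theorem \ref{T2} is $O(1/u)$ uniformly in $k$. Bounded convergence therefore gives
\begin{equation}\label{cont}
\PP(R\ge b\text{ on }[1,T])=\mathcal A\,\EE\left[e^{-L-G_\infty};\,W\ge0\right](1+O(1/u)).
\end{equation}

Now let $u\to\infty$ and put $Z':=\EE[e^{-L};W\ge0]$. Paths with $L>u^{5/6}$ contribute at most $e^{-u^{5/6}/2}\int_0^\infty e^{-\lambda_-y/2}dy$ to each of $Z$ and $Z'$. By Lemma \ref{L4} this is $o(Z)$. On the other nonnegative paths, since $a=O(u^2)$,
\[
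W(1)\le Cu^{-1/6},\qquad0\le G_\infty\le\frac{CL}u\max_{[1,T]}W\le Cu^{-1/6}\max_{[1,T]}W.
\]
The first bound shows that $Z'\sim Z/\sqrt{2\pi}$.

Apply Lemma \ref{L3} with $G=0$ on the same grids, and let $k\to\infty$. This shows that $\max_{[1,T]}W$ has Gaussian tails, uniformly in $u$, under the probability measure $e^{-L}\mathbf 1\{W\ge0\}\,d\PP/Z'$. By the second bound, $G_\infty\to0$ in probability under this measure. So the expectation in \eqref{cont} is asymptotic to $Z'\sim Z/\sqrt{2\pi}$. Lemma \ref{L4} and the identity $2k_d/\sqrt{2\pi}=2^{2-d/2}/\Gamma(d/2)$ now give the stated formula. \qed

\begin{thebibliography}{99}
\bibitem{ZSS} V. K. Zakharov, O. V. Sarmanov, B. A. Sevast'yanov, Sequential $\chi^2$ criteria, \emph{Math. USSR-Sb.} 8:3 (1969), 419--435.
\bibitem{Sav} M. P. Savelov, Sequential two-fold Pearson chi-squared test and tails of the Bessel process distributions, arXiv:1711.01366 (we use its numbering). Journal version: Two-stage chi-square test and two-dimensional distributions of a Bessel process, \emph{Theory Probab. Appl.} 65:4 (2021), 665--672.
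\bibitem{ZS} A. M. Zubkov, M. P. Savelov, Convergence of the sequence of the Pearson statistics values to the normalized square of the Bessel process, \emph{Diskr. Mat.} 28:3 (2016), 49--58.
\bibitem{HH} E. Hashorva, J. H\"usler, On multivariate Gaussian tails, \emph{Ann. Inst. Statist. Math.} 55 (2003), 507--522.
\bibitem{KK} A. Katsevich, A. Katsevich, Asymptotic analysis of rare events in high dimensions, arXiv:2511.13559.
\bibitem{Sp} V. Spokoiny, Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation, arXiv:2204.11038.
\bibitem{Ol} F. W. J. Olver, \emph{Asymptotics and Special Functions}, Academic Press, 1974.
\bibitem{BMHH} W. Bischoff, F. Miller, E. Hashorva, J. H\"usler, Asymptotics of a boundary crossing probability of a Brownian bridge with general trend, \emph{Methodol. Comput. Appl. Probab.} 5 (2003), 271--287.
\bibitem{Gr} P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, \emph{Probab. Theory Related Fields} 81 (1989), 79--109.
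\bibitem{FS} P. L. Ferrari, H. Spohn, Constrained Brownian motion: fluctuations away from circular and parabolic barriers, \emph{Ann. Probab.} 33 (2005), 1302--1325.
\bibitem{OV} S. Ott, Y. Velenik, Random walk conditioned to stay above a non-flat floor: curvature effects, arXiv:2511.09280.
\bibitem{MZ} P. Maillard, O. Zeitouni, Slowdown in branching Brownian motion with inhomogeneous variance, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52 (2016), 1144--1160; arXiv:1307.3583.
\bibitem{CP} L. Chiarini, E. Powell, Sharp barrier estimates for Bessel bridges, arXiv:2511.13416.
\bibitem{RY} D. Revuz, M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{KR} S. Karlin, Y. Rinott, Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions, \emph{J. Multivariate Anal.} 10 (1980), 467--498.
\end{thebibliography}

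\end{document}
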